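\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Bet}{Beta}
\allowdisplaybreaks

\begin{document}
\title{Optimal Contraction Factors for Complex Gaussian Phase Retrieval,\\ with and without a Gram-Weighted Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a signal $x\in\C^n$ can be recovered from $m$ complex Gaussian measurements $y=|Ax|^2$. Cai, Li and Li proved that Riemannian gradient descent with a weighted metric has an arbitrarily small contraction factor once $m/n$ is large enough. We determine the best possible factor at every ratio $m/n>2$. With a metric weighted by the Gram matrix $A^*A$, a Riemannian heavy-ball method converges from a ball of dimension-free radius with any factor above $\sqrt{n/(m-n)}$. Without the Gram matrix the value is $\sqrt{2n/m}$. When $m/n$ exceeds an absolute constant, both rates hold from a spectral initialization. Both values are optimal among all adaptive algorithms that use one product with $A$ and one with $A^*$ per iteration, up to a number of iterations proportional to $n$. Since the Gram matrix would solve the problem in one step if the phases were known, the first value measures the cost of the missing phases alone.
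\end{abstract}

\section{Introduction}
The phase retrieval problem asks for a signal $x\in\C^n$ that satisfies
\begin{equation}\label{eq:pr}
y_k=|a_k^*x|^2,\qquad k=1,\dots,m.
\end{equation}
Throughout, the $a_k\sim\mathcal{CN}(0,I_n)$ are independent, $A$ is the matrix with rows $a_k^*$, $b_k=\sqrt{y_k}$, and $m=\lceil\delta n\rceil$ for a fixed sampling ratio $\delta>2$.

Following Wirtinger flow \cite{CLS}, several non-convex methods were shown to converge linearly when $\delta$ is a large constant. They include truncated Wirtinger flow \cite{CC}, amplitude flows \cite{WGE,ZZLC}, alternating projections \cite{Wal}, and Riemannian gradient descent on rank-one matrices \cite{CW}. Momentum variants are analyzed in \cite{XCHZ,MM}. Gauss--Newton and prox-linear methods converge quadratically \cite{Hua,DR}, but each of their steps solves a new linear system or convex program.

Cai, Li and Li \cite{CLL} observed that the Riemannian metric governs the contraction factor, and proposed truncated weighted Riemannian gradient descent (TWRGD). Their main result \cite[Theorems 3.3 and 3.4]{CLL} says that its factor can be made arbitrarily small if $\delta$ is sufficiently large. The required ratio is not specified. Their bound on the factor contains a term of order $\sqrt\eps$ under the condition $\delta\ge C\eps^{-2}\log(1/\eps)$, so it is at best of order $\delta^{-1/4}$.

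Sharper information comes from approximate message passing. The state evolution of Ma, Xu and Maleki \cite{MXM} is locally stable for $\delta>2$, and its linearization gives the factor $\sqrt{2/\delta}$. There $n\to\infty$ before the number of iterations grows, so convergence at a fixed $n$ does not follow. Column-unitary matrices are studied in \cite{MLKZ}, and random initialization for real signals in \cite{CSX}. Message passing is optimal among regular first-order methods for real data and a fixed number of iterations \cite{CMW,MW}. This leaves the following question.
\begin{center}
\emph{What is the smallest contraction factor at a given sampling ratio,\\ and how much can a better metric reduce it?}
\end{center}

Our answer has three parts.
\begin{itemize}
\item \emph{A Gram-weighted metric.} We weight the metric by $A^*A$ and add momentum. The resulting method attains every factor above $1/\sqrt{\delta-1}$, which is smaller than $\sqrt{2/\delta}$ for all $\delta>2$. A version that does not use $A^*A$ attains every factor above $\sqrt{2/\delta}$.
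\item \emph{Recovery guarantee.} These rates hold for every $\delta>2$, for all iterations, and for all starting points in a ball of dimension-free radius. If $\delta$ exceeds an absolute constant, they hold from the spectral initialization used in \cite{CLL}.
\item \emph{Optimality.} No algorithm has a factor below $\sqrt{2/\delta}$ per pair of products with $A$ and $A^*$, and none has a factor below $1/\sqrt{\delta-1}$ if it is also given $A^*A$. The algorithm may be adaptive, may use unlimited computation, and may receive $O(n)$ bits of arbitrary advice.
\end{itemize}

Several ingredients are borrowed. The retraction and the idea of making the metric nearly isometric come from \cite{CLL}. The amplitude loss and the form of the truncation come from \cite{ZZLC,WGE}. Tuning Polyak's momentum \cite{Pol} to Marchenko--Pastur and Jacobi spectra is known for least squares \cite{PS,LP}, where rates of the same form appear. The linearization for isometric measurements is studied in \cite{CFL}. Conditioning a random matrix on adaptive queries, and changing measure, are established tools for matrix--vector lower bounds \cite{SER,BHSW,DEM}. To our knowledge, two steps are new: the recursion that controls the measurements on which linearization fails, and the volume argument on the torus of unknown phases.

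Section~\ref{sec2} introduces the metrics. Section~\ref{sec3} states the algorithm and the theorems. Section~\ref{sec4} collects lemmas, Section~\ref{sec5} proves the theorems, and Section~\ref{sec6} discusses their limits.

We write $\|\cdot\|$ for Euclidean and operator norms, $X=xx^*$, and $\dist(z,x)=\min_\psi\|z-e^{i\psi}x\|$. The distance to a subspace is the usual one. Complex spaces carry the real inner product $\re(u^*v)$, and $\top$ denotes the adjoint of a real-linear map. The map $\cR v=\re v$ acts entrywise, and $\one_S$ is the coordinate projection onto $S$. \emph{With high probability} means with probability at least $1-Ce^{-cn}$. Constants never depend on $n$, and we may assume that $n$ is large.

\section{Weighted Metrics and Momentum}\label{sec2}
\subsection{Metric, Gradient and Retraction}
Fix a positive definite matrix $W$. Every tangent vector to the rank-one manifold at $Z=zz^*$ can be written uniquely as $\Xi=zh^*+hz^*$ with $z^*Wh\in\R$.
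\begin{itemize}
\item \emph{Metric.} We use
\[
\|\Xi\|_W^2=\frac{\tr((W\Xi)^2)}{\tr(WZ)}=2h^*Wh+2\frac{(z^*Wh)^2}{z^*Wz}.
\]
We call $W=mI$ the \emph{plain metric} and $W=A^*A$ the \emph{Gram metric}.
\item \emph{Gradient.} For an index set $\mathbb I$, the loss $2\sum_{k\in\mathbb I}(\sqrt{a_k^*Za_k}-b_k)^2$ has derivative $4\re(g^*h)$ along $\Xi$, where
\begin{equation}\label{eq:g}
g=\sum_{k\in\mathbb I}\Big(1-\frac{b_k}{|a_k^*z|}\Big)a_ka_k^*z .
\end{equation}
Since $z^*g$ is real, the Riemannian gradient corresponds to $h=2W^{-1}g-\frac{z^*g}{z^*Wz}z$.
\item \emph{Retraction.} The point $Z+\Xi$ is sent to $(z+h)(z+h)^*$.
\end{itemize}

\subsection{Convergence Speed}
We attach three numbers to each metric:
\begin{equation}\label{eq:par}
(\theta,\gamma,\alpha)=\Big(1,\frac2\delta,1\Big)\ \text{(plain)},\qquad
(\theta,\gamma,\alpha)=\Big(2,\frac1{\delta-1},\frac{\delta}{\delta-1}\Big)\ \text{(Gram)}.
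\end{equation}
By Lemma~\ref{lem:spec} below, $\alpha$ times the Hessian at $X$ has its spectrum close to $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. For a quadratic loss, step size $\alpha$ and momentum $\gamma$ would therefore give the factor $\sqrt\gamma$. This only motivates the choice. At a constant distance from $x$, linearization fails on a positive fraction of the measurements, and these depend on the iterates.

\section{The Weighted Riemannian Heavy-Ball Method}\label{sec3}
\subsection{The Algorithm}
\noindent\textbf{Algorithm 1.} Choose one of the two metrics and take $\gamma,\alpha$ from \eqref{eq:par}. Given $z_0$, put $z_{-1}=z_0$. For $t=0,1,\dots$:
\begin{enumerate}
\item Let $\mathbb I_t=\{k:|a_k^*z_t|\ge2b_k/\delta\}$, and compute $g_t$ from \eqref{eq:g} with $z=z_t$ and $\mathbb I=\mathbb I_t$.
\item Set $Z_{t+1}=z_{t+1}z_{t+1}^*$, where
\begin{equation}\label{eq:alg}
z_{t+1}=z_t-\alpha\Big(2W^{-1}g_t-\frac{z_t^*g_t}{z_t^*Wz_t}z_t\Big)+\gamma(z_t-z_{t-1}).
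\end{equation}
\end{enumerate}
By induction, $z_t^*Wz_{t+1}$ is real for every $t$, so the momentum term is also a tangent vector of the form above. An iteration uses one product with $A$ and one with $A^*$, and costs $O(mn)$ operations. The Gram metric also needs a factorization of $A^*A$. This costs $O(mn^2)$ once and does not depend on $y$.

\subsection{Recovery Guarantee and Optimality}
We quote the following property of the truncated spectral method of \cite{CC}.

\begin{thm}[Initialization, {\cite[Theorem 3.2]{CLL}}]\label{thm:init}
For each $\eps_0\in(0,1)$ there are $c_1,c_2>0$ such that, if $m\ge c_1n$, the output $Z_0=z_0z_0^*$ of \cite[Algorithm 2]{CLL} satisfies $\|Z_0-X\|_F\le\eps_0\|X\|_F$ with probability at least $1-e^{-c_2m}$.
\end{thm}

The next two theorems hold for both metrics and any fixed $x\ne0$.

\begin{thm}[Local convergence]\label{thm:local}
For each $\delta>2$ there is $r=r(\delta)>0$ with the following property. For every $\nu>\sqrt\gamma$ there are $C,c>0$, depending on $\delta$ and $\nu$, such that with probability at least $1-Ce^{-cn}$, Algorithm 1 satisfies
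\[
\dist(z_t,x)\le C\nu^t\dist(z_0,x)\qquad\text{for all }t\ge0,
\]
simultaneously for all $z_0$ with $\dist(z_0,x)\le r\|x\|$.
\end{thm}

With the Gram metric, \eqref{eq:alg} commutes with invertible linear changes of variables. In that case Theorem~\ref{thm:local} also holds for $a_k\sim\mathcal{CN}(0,\Sigma)$ with any unknown $\Sigma\succ0$, in the norm $\|\Sigma^{1/2}\cdot\|$ and with the same constants.

\begin{thm}[Exact recovery]\label{thm:global}
There is an absolute constant $\delta_0$ with the following property. For $\delta\ge\delta_0$ and $\nu>\sqrt\gamma$ there are $C,c>0$ such that, with probability at least $1-Ce^{-cn}$, Algorithm 1 started from the spectral initialization satisfies
\[
\|Z_t-X\|_F\le C\nu^t\|X\|_F\qquad\text{for all }t\ge0 .
\]
\end{thm}

For the converse, fix $\Lambda\ge0$. A \emph{$T$-iteration algorithm} is any measurable, possibly randomized procedure of the following kind. It receives $y$ and a string of $\lfloor\Lambda n\rfloor$ bits, which may be any measurable function of $(A,x)$. It requests at most $T$ products $Av$ and at most $T$ products $A^*u$, adaptively and in any order. It then outputs a vector $\hat z$. For suitable $\Lambda$, the string can supply a starting point of any prescribed constant accuracy.

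\begin{thm}[Optimality]\label{thm:lower}
Let $\delta>2$, and let $x\sim\mathcal{CN}(0,I_n/n)$ be independent of $A$. Put $\gamma=1/(\delta-1)$ if the algorithm is also given $A^*A$, and $\gamma=2/\delta$ otherwise. For every $0<\nu<\sqrt\gamma$ there are $C,c>0$, depending on $\delta,\nu,\Lambda$, such that every $T$-iteration algorithm with $T\le cn$ satisfies
\[
\PP\big(\dist(\hat z,x)\le c\nu^T\big)\le Ce^{-cn}.
\]
\end{thm}

Some restriction on $T$ is necessary, since $n$ products reveal $A$. The bound $\sqrt{2/\delta}$ applies to the iterations of TWRGD, Wirtinger flow and message passing. The bound $1/\sqrt{\delta-1}$ applies also to alternating projections and to every preconditioner computed from $A^*A$. Finally, an algorithm may ignore rows. Letting $\delta\downarrow2$ thus shows that, without the Gram matrix, no factor below $1$ is possible when $m\le2n$.

\section{Supporting Lemmas}\label{sec4}
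Sections~\ref{sec41} and \ref{sec42} serve the upper bounds, and Section~\ref{sec43} serves the lower bound.

\subsection{The Truncated Residual}\label{sec41}
For $b>0$ and $v\in\C$, let $\varphi_b(v)=(|b+v|-b)\frac{b+v}{|b+v|}$ if $|b+v|\ge2b/\delta$, and let $\varphi_b(v)=0$ otherwise.

\begin{lemma}\label{lem:scalar}
We have $|\varphi_b(v)|\le|v|$ and $|v-\theta\varphi_b(v)|\le\gamma^{-1/2}|v|$. If $|v|\le b\min\{\frac12,1-\frac2\delta\}$, then $|\varphi_b(v)-\re v|\le2|v|^2/b$.
\end{lemma}
\begin{proof}
Scale to $b=1$, and write $1+v=\rho e^{i\psi}$ and $d=|e^{i\psi}-1|$. Then $|v|^2=(\rho-1)^2+\rho d^2$, which gives the first bound. The second is trivial if $\rho<2/\delta$. Otherwise put $\rho'=\theta-(\theta-1)\rho$. Then
\[
|v-\theta\varphi_1(v)|^2=(\rho'-1)^2+\rho'd^2,\qquad|\rho'-1|\le|\rho-1|,\qquad\frac{\rho'}\rho\le\frac{\theta\delta}2-\theta+1=\frac1\gamma .
\]
For the last bound there is no truncation, $\rho\ge\frac12$, and $\varphi_1(v)-\re v=(\rho-1)(e^{i\psi}-1)+\rho d^2/2$.
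\end{proof}

\subsection{Spectra and Concentration}\label{sec42}
We first normalize. Replace $A$ by $B=AW^{-1/2}$, and $x,z_t$ by $W^{1/2}x,W^{1/2}z_t$. Then \eqref{eq:alg} holds with $W=I$. With high probability the singular values of $A/\sqrt m$ lie in $[\frac15,2]$, so relative distances change by at most a factor $10$. Next rescale so that $\|x\|=1$, and multiply each row by a phase so that $Bx=b$. The iteration keeps its form, and
\[
g_t=B^*\varphi\big(B(z_t-x)\big),
\]
where $\varphi$ applies $\varphi_{b_k}$ to coordinate $k$.

Let $B_\perp$ be the restriction of $B$ to $x^\perp\cong\C^{n-1}$, and let $\mathbf g\sim\mathcal{CN}(0,I_m)$. In the plain case $b$ has the law of $|\mathbf g|/\sqrt m$, and given $b$ the entries of $B_\perp$ are independent $\mathcal{CN}(0,1/m)$. In the Gram case $A(A^*A)^{-1/2}$ is a Haar isometry independent of $A^*A$. Hence $b$ has the law of $|\mathbf g|/\|\mathbf g\|$, and given $b$ the map $B_\perp$ is a Haar isometry into $b^\perp$. Define
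\[
\cD:\R\times\C^{n-1}\to\C^m,\qquad\cD(s,\eta)=sb+\sqrt2B_\perp\eta,\qquad H=\cD^\top\cR\cD,
\]
and put $\lambda_\pm(\psi)=1+\gamma\pm2\sqrt\gamma\cos\psi$ for $\psi\in[0,\pi]$.

\begin{lemma}\label{lem:spec}
For each $\eps>0$, with high probability the spectrum of $\alpha H$ is within $\eps$ of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Its empirical distribution converges in probability to the law of $\lambda_-(\psi)$, where $\psi$ has density
\[
\frac2\pi\frac{\sin^2\psi}{\lambda_-}\quad\text{(plain)},\qquad\frac2\pi\frac{\alpha\sin^2\psi}{\lambda_-\lambda_+}\quad\text{(Gram)}.
\]
\end{lemma}
\begin{proof}
In the plain case, $\cR\cD$ is a real $m\times(2n-1)$ matrix with first column $b$ and independent $\mathcal N(0,1/m)$ entries elsewhere. By orthogonal invariance we may give $b$ a uniformly random direction. Since $\|b\|$ concentrates at $1$, this column is then arbitrarily close to a Gaussian column with high probability. The claims follow from the Marchenko--Pastur law and the standard bounds on extreme singular values.

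In the Gram case, $H(s,\eta)=(s,\eta+B_\perp^*\overline{B_\perp}\bar\eta)$. By the Takagi factorization, its eigenvalues are $1$ and $1\pm\tau_j$, where the $\tau_j$ are the singular values of $B_\perp^*\overline{B_\perp}$. This matrix is an $(n-1)\times(n-1)$ corner of the circular orthogonal ensemble of size $m-1$. By \cite{For}, the numbers $t_j=\tau_j^2$ have the real Jacobi density, proportional to $\prod_{i<j}|t_i-t_j|\prod_j(1-t_j)^{(m-2n)/2}$. For this ensemble \cite{Wac,Joh}, $\max_j\tau_j$ converges in probability to $\tau_*=2\sqrt{\delta-1}/\delta$, and the limiting density of the $\pm\tau_j$ is
\[
\frac{\delta\sqrt{\tau_*^2-\tau^2}}{2\pi(1-\tau^2)} .
\]
Substitute $\alpha\tau=2\sqrt\gamma\cos\psi$. The exponential probability bound follows from concentration of Lipschitz functions of a Haar unitary \cite{Mec}.
\end{proof}

Define polynomials by $P_{-1}=0$, $P_0=1$ and $P_{j+1}(\lambda)=(1+\gamma-\lambda)P_j(\lambda)-\gamma P_{j-1}(\lambda)$. Then $P_j(\lambda_-)=\gamma^{j/2}U_j(\cos\psi)$, where $U_j$ is the Chebyshev polynomial of the second kind. Put
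\[
G_j=\alpha\cD P_j(\alpha H)\cD^\top,\qquad\Theta=\gamma(I-\theta\cR).
\]
The next lemma shows that $G_j$ acts almost entrywise on every small set of measurements.

\begin{lemma}\label{lem:sparse}
For each integer $L$ and each $\eps>0$ there is $\chi>0$, depending only on $L$ and $\eps$, such that the following hold with high probability. We have $\|B\|\le2$, at most $\chi m/2$ indices satisfy $b_k^2\le\chi/(8m)$, and for $0\le j\le L$,
\begin{equation}\label{eq:sparse}
\|P_j(\alpha H)\|\le2(j+1)\gamma^{j/2},\qquad\max_{|S|\le\chi m}\big\|\one_S(G_j-\theta\gamma\Theta^j)\one_S\big\|\le\eps .
\end{equation}
\end{lemma}
\begin{proof}
The statements about $\|B\|$ and $b$ are standard tail bounds. So are $\frac12\le\|b\|\le2$ and
\begin{equation}\label{eq:bS}
\max_{|S|\le\chi m}\|\one_Sb\|^2\le C\chi\log(e/\chi).
\end{equation}
The first bound in \eqref{eq:sparse} follows from Lemma~\ref{lem:spec} and $|U_j|\le j+1$.

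Condition on $b$. In the plain case, clip the singular values of $B_\perp$ at $2$. This operation is $1$-Lipschitz in the Frobenius norm, respects the symmetries used below, and changes nothing with high probability.

\emph{Concentration.} For a unit vector $e$, the number $\re(e^*G_je)$ is a Lipschitz function of $B_\perp$, with a constant depending only on $L$. By Gaussian or Haar concentration, it deviates from its mean by more than $\eps/8$ with probability at most $2e^{-c_L\eps^2m}$. Take a union bound over the sets $S$ and over $\frac14$-nets of their unit spheres, which have at most $(81e/\chi)^{\chi m}$ points in total. For small $\chi$ we obtain $\|\one_S(G_j-\mathbb EG_j)\one_S\|\le\eps/4$ for all $S$.

\emph{The mean.} The law of $B_\perp$ is invariant under conjugation and under real orthogonal maps fixing $b$. So $\mathbb EG_j$ commutes with these maps, and on $b^\perp$ it equals $c_j\cR+c_j'(I-\cR)$ for scalars $c_j,c_j'$. With $H'=\cD^\top(I-\cR)\cD$, taking traces gives
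\[
c_j=\frac\alpha m\mathbb E\tr\big(HP_j(\alpha H)\big)+o(1),\qquad c_j'=\frac\alpha m\mathbb E\tr\big(H'P_j(\alpha H)\big)+o(1).
\]
Deleting the coordinate $s$ changes these quantities by $o(1)$, and we do so. In the Gram case we then have $H'=2I-H$.

In the plain case, $H=\sum_kr_kr_k^\top$ and $H'=\sum_k(\mathsf Jr_k)(\mathsf Jr_k)^\top$. Here the $r_k\sim\mathcal N(0,I/m)$ are independent, and $\mathsf J$ is orthogonal and antisymmetric. Let $H_k=H-r_kr_k^\top$. Each form $(\mathsf Jr_k)^\top H_k^lr_k$ has conditional mean $0$ and variance $O(1/m)$. Expanding the polynomial therefore gives
\[
(\mathsf Jr_k)^\top P_j(H)\mathsf Jr_k=(\mathsf Jr_k)^\top P_j(H_k)\mathsf Jr_k+o(1)
\]
in $L^1$. Hence $c_j'=m^{-1}\mathbb E\tr P_j(H)+o(1)$.

The $U_j$ are orthonormal for the weight $\frac2\pi\sin^2\psi$, and $1/\lambda_\mp=\sum_l(\pm\sqrt\gamma)^lU_l(\cos\psi)$. Thus
\[
\frac2\pi\int_0^\pi P_j(\lambda_-)\frac{\sin^2\psi}{\lambda_\mp}\,d\psi=(\pm\gamma)^j .
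\]
By Lemma~\ref{lem:spec}, $(c_j,c_j')$ tends to $(\gamma\one_{\{j=0\}},\gamma^{j+1})$ in the plain case, and to $(2\gamma(-\gamma)^j,2\gamma^{j+1})$ in the Gram case. These are the two eigenvalues of $\theta\gamma\Theta^j$. Finally, \eqref{eq:bS} shows that the subspace $\C b$ contributes at most $\eps/4$ when $\chi$ is small.
\end{proof}

\subsection{Products with a Random Projection}\label{sec43}
Both lower bounds come from one auxiliary problem. Fix an integer $K\ge1$ and let $M=Km$. Let $w$ be uniform in the unit ball of $\C^M$. Given $w$, let $\Pi$ be uniform among the rank-$n$ orthogonal projections with $\Pi w=w$. An algorithm sees $b=(|w_k|)_{k\le m}$ and requests $N\le n/10$ products with $\Pi$. In this subsection its random seed is fixed.

Let $V_t$ be the span of the first $t$ queries and answers. It is $\Pi$-invariant and $\Pi$ is known on it, so we may assume that the next query $u_t$ is a unit vector orthogonal to $V_t$. Write
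\[
\Pi u_t=s_tu_t+\sqrt{s_t(1-s_t)}\,f_t,\qquad h_t=\sqrt{1-s_t}\,u_t-\sqrt{s_t}\,f_t,
\]
where $f_t$ is a unit vector orthogonal to $V_t'=V_t+\C u_t$. Then $h_t\in\ker\Pi$, so $h_t^*w=0$. We call $R_t=(s_j,f_j)_{j<t}$ the \emph{record}, and put
\[
\sigma_t=\dist(w,V_t),\qquad\sigma_t'=\dist(w,V_t'),\qquad\zeta_t=w^*u_t/\sigma_t .
\]
Let $v_t$ be the normalized projection of $w$ onto $(V_t')^\perp$.

\begin{lemma}\label{lem:step}
Condition on $w$ and $R_t$, and suppose $\sigma_t'>0$. There are independent variables $\lambda_t\sim\Bet(n-t-1,M-n-t)$ and $e_t$, uniform on the unit sphere of $(V_t'+\C w)^\perp$, such that
\begin{equation}\label{eq:step}
s_t=|\zeta_t|^2+(1-|\zeta_t|^2)\lambda_t,\qquad f_t=\kappa_tv_t+\sqrt{\frac{\lambda_t}{s_t}}\,e_t,\qquad\frac{\sigma_{t+1}^2}{\sigma_t^2}=\frac{\lambda_t(1-s_t)}{(1-\lambda_t)s_t},
\end{equation}
where $\kappa_t=\zeta_t\sqrt{(1-\lambda_t)/s_t}$.
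\end{lemma}
\begin{proof}
The conditional law of $\Pi$ is invariant under unitaries that fix $V_t+\C w$ pointwise. On the orthogonal complement, $\Pi$ is therefore a uniform projection of rank $n-t-1$. Let $\xi$ be the normalized projection of $w$ onto $V_t^\perp$, and write $u_t=\zeta_t\xi+\sqrt{1-|\zeta_t|^2}\,u'$. Then $\Pi\xi=\xi$ and $\Pi u'=\lambda_tu'+\sqrt{\lambda_t(1-\lambda_t)}\,e_t$, with $\lambda_t,e_t$ as stated. This gives $s_t$ and the coefficient of $e_t$. The equation $w^*h_t=0$ gives $\kappa_t$. Finally, $\sigma_{t+1}^2/\sigma_t^2=(1-|\zeta_t|^2)(1-|\kappa_t|^2)$.
\end{proof}

We compare the record with a reference law $\QQ_b$ that depends on $w$ only through $b$. Under $\QQ_b$ the algorithm chooses $u_t$ as before. Given the past, $s_t\sim\Bet(n-t,M-n-t)$, and $f_t$ is independent and uniform on the unit sphere of $(V_t')^\perp$.

Let $\mathcal T_b=\{w\in\C^M:|w_k|=b_k,\ k\le m\}$. Its normal space $\mathcal N_w$ at $w$ has real dimension $m$. Let $J_t(w)$ be the normal Jacobian on $\mathcal T_b$ of the map $w\mapsto(h_j^*w)_{j<t}$, with $J_0=1$. The set
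\[
\mathcal X_t=\{w\in\mathcal T_b:\ \|w\|<1,\ h_j^*w=0\ (j<t),\ J_t(w)>0\}
\]
is a manifold of dimension $D_t=2M-m-2t$, determined by $b$ and $R_t$. Write $\mathcal H^D$ for Hausdorff measure, and put $d_t=\min_{|\omega|=1}\dist(\omega e_t,\mathcal N_w+V_t'+\C w)$.

\begin{lemma}\label{lem:law}
Almost surely, $\sigma_t'>0$ and $J_{t+1}\ge\lambda_td_t^2J_t>0$ for all $t<N$. The joint law of $(b,R_N,w)$ is bounded above by the measure
\begin{equation}\label{eq:law}
M!\;\sigma_N^{-2(M-n)}\,J_N^{-1}\;\mathcal H^{D_N}|_{\mathcal X_N}(dw)\;\QQ_b(dR_N)\;db .
\end{equation}
\end{lemma}
\begin{proof}
For a smooth complex function $F$ on a manifold with a smooth measure $\mu$, let $\delta_0(F)\mu$ be the measure that the coarea formula assigns to the regular part of $\{F=0\}$. If $F$ is defined on a product, $\delta_0(F)$ may be applied in either factor, with the same result on the set where both partial differentials are onto. This is the double fibration formula \cite[Chapter 13]{BCSS}.

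We prove by induction that the law at time $t$ is bounded by
\begin{equation}\label{eq:ind}
M!\,\|w\|^{2(M-n)}\sigma_t^{-2(M-n-t)}J_t^{-1}\,\mathcal H^{D_t}|_{\mathcal X_t}(dw)\,\QQ_b(dR_t)\,db .
\end{equation}
For $t=0$ this is integration in polar coordinates. Assume it at time $t$. The real dimension of $V_t'$ is $4t+2<D_t$, so $\sigma_t'>0$ almost surely.

The number $J_{t+1}$ is the volume spanned by the projections onto $\mathcal N_w^\perp$ of the vectors $h_j,ih_j$, $j\le t$. By \eqref{eq:step}, $h_t=-\sqrt{\lambda_t}\,e_t$ modulo $V_t'+\C w$. Gram--Schmidt orthogonalization gives $J_{t+1}\ge\lambda_td_t^2J_t$. Also $d_t>0$ almost surely, because the subspace in its definition has real codimension at least $M/2$.

Now fix $w$ and $R_t$, drop the index $t$, and put $n'=n-t$, $l=M-n-t$ and $M'=n'+l$. Under $\QQ_b$, the variable $\kappa=v^*f$ has density $\frac{M'-2}\pi(1-|\kappa|^2)^{M'-3}$, and
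\[
w^*h=\sigma\Big(\zeta\sqrt{1-s}-\kappa\sqrt{s(1-|\zeta|^2)}\Big).
\]
Thus the measure $\delta_0(w^*h)\QQ_b(ds,df)$ gives $f$ the same conditional law given $s$ as in \eqref{eq:step}. With $\lambda=(s-|\zeta|^2)/(1-|\zeta|^2)$, its density in $s$ and the true density in $s$ are, respectively,
\[
\frac{s^{n'-1}(1-s)^{l-1}}{\mathrm B(n',l)}\cdot\frac{(M'-2)(\lambda/s)^{M'-3}}{\pi\sigma^2s(1-|\zeta|^2)}
\qquad\text{and}\qquad
\frac{\lambda^{n'-2}(1-\lambda)^{l-1}}{\mathrm B(n'-1,l)(1-|\zeta|^2)} .
\]
The ratio of the second to the first is
\[
\frac{\pi(n'-1)}{(M'-1)(M'-2)}\,\sigma_t^{2l}\sigma_{t+1}^{-2(l-1)}\le\sigma_t^{2l}\sigma_{t+1}^{-2(l-1)} .
\]
For fixed $b$ and $R_t$ the query $u_t$ is constant, so $w^*h$ is smooth in $(w,s,f)$ whatever the algorithm is. We may therefore move $\delta_0(w^*h)$ to the variable $w$. There it turns $J_t^{-1}\mathcal H^{D_t}$ into $J_{t+1}^{-1}\mathcal H^{D_{t+1}}$. This proves \eqref{eq:ind} at time $t+1$. Since $\sigma_N\le\|w\|\le1$, \eqref{eq:law} follows.
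\end{proof}

\begin{lemma}\label{lem:vol}
Let $D=D_N$. The part of $\mathcal X_N$ in any ball of radius $\rho$ has $\mathcal H^D$-measure at most $C^MD^{-D/2}\rho^D$, with $C$ absolute.
\end{lemma}
\begin{proof}
Consider the at most $4^M$ projections of $\R^{2M}$ onto $D$ coordinates. By the Cauchy--Binet formula, their Jacobians on $\mathcal X_N$ sum to at least $1$. The set $\mathcal X_N$ is cut out by linear equations and $m$ quadratic equations. By B\'ezout's theorem, each fiber of a projection contains at most $2^m$ points where its Jacobian is nonzero. The area formula bounds the measure by $4^M2^m$ times the volume of a $D$-dimensional ball of radius $\rho$.
\end{proof}

We will also use the Chernoff bound for $Y\sim\Bet(aM',(1-a)M')$:
\begin{equation}\label{eq:beta}
\PP(Y\le y)\le\Big(\frac ya\Big)^{aM'}\Big(\frac{1-y}{1-a}\Big)^{(1-a)M'},\qquad0<y\le a .
\end{equation}

\section{Proofs of the Main Results}\label{sec5}
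\subsection{Key Ingredients}
The first proposition uses the normalization of Section~\ref{sec42}. Put $E_t=\dist(z_t,x)+\|z_t-z_{t-1}\|$.

\begin{pro}[Contraction over a block of iterations]\label{pro:block}
For each $\nu\in(\sqrt\gamma,1)$ there are an integer $L$ and constants $r_\nu,C_L>0$ such that the following holds with high probability. For every pair $(z_{-1},z_0)$ with $z_{-1}^*z_0\in\R$ and $E_0\le r_\nu$, the iteration \eqref{eq:alg} satisfies
\[
E_t\le C_LE_0\quad(0\le t\le L),\qquad E_L\le\nu^LE_0 .
\]
If $\delta$ exceeds an absolute constant, the same holds with $L=2$, $\nu^2=\frac12$ and an absolute radius.
\end{pro}
\begin{proof}
We choose $L$ first, then a small $\eps\le\min\{\frac12,1-\frac2\delta\}$, then $\chi$ from Lemma~\ref{lem:sparse}, and finally $r_\nu\le\eps$. We work on the event of that lemma. Write $E=E_0$. Constants in $O_L(\cdot)$ depend only on $L$.

\emph{Step 1: coordinates.} Apply a global phase so that $x^*z_0>0$, and put $\Delta_t=z_t-x$. Since $\alpha\le2$ and $\|g_t\|\le4\|\Delta_t\|$, we have $\|\Delta_{t+1}\|\le18\|\Delta_t\|+\|\Delta_{t-1}\|$. Hence $\|\Delta_t\|=O_L(E)$ for $-1\le t\le L$. This proves the first claim and keeps $z_t$ away from $0$. As $z_t^*z_{t+1}$ is real,
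\[
\im x^*\Delta_{t+1}-\im x^*\Delta_t=-\im\Delta_t^*\Delta_{t+1},
\]
so $\im x^*\Delta_t=O_L(E^2)$. Define
\[
\xi_t=\big(\re x^*\Delta_t,\ 2^{-1/2}(I-xx^*)\Delta_t\big),\qquad v_t=\cD\xi_t,\qquad\phi_t=\varphi(B\Delta_t).
\]
Then $v_t=B\Delta_t+O_L(E^2)$. Replacing $z_tz_t^*/\|z_t\|^2$ by $xx^*$ in \eqref{eq:alg} gives
\[
\xi_{t+1}=(1+\gamma)\xi_t-\gamma\xi_{t-1}-\alpha\cD^\top\phi_t+O_L(E^2).
\]

\emph{Step 2: the exceptional measurements.} Let $S$ be the set of $k$ with $|(B\Delta_t)_k|>\eps b_k$ for some $0\le t\le L$. For small $r_\nu$,
\[
|S|\le\frac{\chi m}2+O_L\Big(\frac{E^2m}{\eps^2\chi}\Big)\le\chi m .
\]
Put $e_t=\one_S(\phi_t-\cR v_t)$. Lemma~\ref{lem:scalar} gives $\phi_t=\cR v_t+e_t+O_L(\eps E)$. Solving the linear recurrence, we get
\begin{equation}\label{eq:duh}
\xi_t=\xi_t^0-\alpha\sum_{j<t}P_{t-1-j}(\alpha H)\cD^\top e_j+O_L(\eps E),\qquad\xi_t^0=P_t(\alpha H)\xi_0-\gamma P_{t-1}(\alpha H)\xi_{-1}.
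\end{equation}

\emph{Step 3: a closed recursion on $S$.} Apply $\one_S\cD$ to \eqref{eq:duh} and use \eqref{eq:sparse}:
\[
\one_Sv_t=\one_S\cD\xi_t^0-\theta\gamma\sum_{j<t}\Theta^{t-1-j}e_j+O_L(\eps E).
\]
Subtract $\Theta$ times this identity from the one at time $t+1$. Since $\Theta\one_Sv_t-\theta\gamma e_t=\gamma\one_S(v_t-\theta\phi_t)$, we obtain
\[
\one_Sv_{t+1}=\gamma\one_S(v_t-\theta\phi_t)+\one_S(\cD\xi_{t+1}^0-\Theta\cD\xi_t^0)+O_L(\eps E).
\]
By Lemma~\ref{lem:scalar}, the first term has norm at most $\sqrt\gamma\|\one_Sv_t\|+O_L(E^2)$. Take $\eps$ so small that all remainders are at most $\gamma^{L/2}E$. With $C$ depending only on $\delta$, we have $\|\xi_t^0\|\le C(t+1)\gamma^{t/2}E$, and therefore
\[
\|\one_Sv_{t+1}\|\le\sqrt\gamma\,\|\one_Sv_t\|+C(t+1)\gamma^{t/2}E .
\]
It follows that $\|\one_Sv_t\|$ and $\|e_t\|$ are at most $C(t+1)^2\gamma^{t/2}E$. Then \eqref{eq:duh} gives $\|\xi_t\|\le C(t+1)^4\gamma^{t/2}E$. Hence $E_L\le C(L+1)^4\gamma^{L/2}E$, which is at most $\nu^LE$ for large $L$.

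\emph{Step 4: large ratios.} Take $L=2$ and $\delta\ge4$. The case $j=0$ of \eqref{eq:sparse} gives $\|\cD^\top e_t\|\le\sqrt{2\gamma+\eps}\,\|e_t\|$. So \eqref{eq:duh} yields $E_2\le C(\sqrt\gamma+\sqrt\eps)E$ with $C$ absolute. Choose an absolute $\eps$ and a large enough $\delta$. Since $\chi$ does not depend on $\delta$, the radius is absolute.
\end{proof}

The second proposition concerns the problem of Section~\ref{sec43}. Put $\gamma_K=(2K-1)/(K\delta-1)$.

\begin{pro}[Lower bound for projections]\label{pro:proj}
Let $0<\nu<\sqrt{\gamma_K}$ and $\Lambda'>0$. There is $c>0$ such that the following holds for large $n$ and $1\le T\le cn$. Suppose that $N=2T$, that the first $T$ queries are independent standard Gaussian vectors, and that the other $T$ are arbitrary. Then $\PP(\sigma_N\le c\nu^T)\le e^{-\Lambda'n}$.
\end{pro}
\begin{proof}
The Gaussian vectors are part of the seed. Set
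\[
p=\frac nM,\qquad q=\frac m{2M},\qquad\rho(s)=\frac{p(1-s)}{(1-p)s},\qquad\bar\gamma=\rho(q),\qquad\beta=q(1-q)(1-\bar\gamma).
\]
Then $p<q$, and $\bar\gamma\to\gamma_K<1$ as $n\to\infty$. We choose a small $\eps$, then $\ell$, $\eps_1$ and $\sigma_*$, and finally $c$. The symbol $\eps'$ denotes quantities that depend only on $\eps,\delta,K$ and tend to $0$ with $\eps$. The constant $C$ depends only on $\delta$ and $K$. The constant $C_1$ may depend on every parameter except $c$, $n$ and $T$.

\emph{Step 1: a likely event.} Call step $t$ \emph{regular} if $|\lambda_t-p|\le\eps$ and, for all $|\omega|=1$, the projection of $\omega e_t$ onto $\mathcal N_w$ has squared norm at most $q+\eps$. By Lemma~\ref{lem:step}, concentration on the sphere and a net in $\omega$, each step is irregular with conditional probability at most $e^{-c_\eps n}$. Let $\Omega$ be the event that
\begin{enumerate}
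\item[(a)] at most $\ell$ steps are irregular;
\item[(b)] $\lambda_t\ge\eps_1$ and $d_t\ge\eps_1$ for all $t<N$;
\item[(c)] at most $\eps M$ indices $k\le m$ have $b_k\le\eps_1/\sqrt M$;
\item[(d)] $\sigma_T>\sigma_*$.
\end{enumerate}
Part (a) fails with probability at most $(Ne^{-c_\eps n})^\ell$. By \eqref{eq:beta} and an $\eps_1$-net in $\omega$, (b) fails with probability at most $C^n\eps_1^{n/2}$. Any $j$ coordinates of $w$ have joint density at most $(M/\pi)^j$, so (c) fails with probability at most $2^M\eps_1^{2\eps M}$. Finally, $\sigma_T^2/\|w\|^2\sim\Bet(n-T,T)$, so (d) fails with probability at most $\sigma_*^M+2^n\sigma_*^{n/2}$. We choose the parameters so that
\[
\PP(\Omega^c)\le\tfrac12e^{-\Lambda'n},\qquad9\sigma_*^2\le\eps^3\eps_1^2 .
\]

From now on fix the seed. For $\sigma\le\sigma_*$ we bound the probability of $\Omega_\sigma=\Omega\cap\{\sigma/2<\sigma_N\le\sigma\}$.

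\emph{Step 2: labels.} On $\Omega_\sigma$, let $t_0$ be the last index with $\sigma_{t_0}>\sigma_*$. Then $T\le t_0<N$. Let $\mathcal G$ be the set of regular steps after $t_0$. Let $\mathcal B$ consist of $t_0$ and the irregular steps after it. Thus $|\mathcal G|\le T$ and $|\mathcal B|\le\ell+1$. By \eqref{eq:step},
\begin{equation}\label{eq:c1}
\sigma^2\ge\sigma_*^2\prod_{t\in\mathcal G}(1-C\eps)\rho(s_t)\prod_{t\in\mathcal B}\eps_1(1-s_t).
\end{equation}

Take the coordinates of $w$ along the orthonormal vectors $u_0,f_0,u_1,f_1,\dots$, and round them to a point $\mathbf c$ of a fixed $\sigma$-net of the unit ball of $\C^{2N}$. Let $\hat w\in V_N$ have coordinates $\mathbf c$, and let $\hat w_t\in V_t'$ have the first $2t+1$ of them. Then
\[
\|w-\hat w\|\le2\sigma,\qquad\|w-\hat w_t\|\le3\sigma_t' .
\]
For $t\in\mathcal G$, let $S_t=\{k\le m:|w_k-\hat w_{t,k}|>\eps b_k\}$. By (c) and the choice of $\sigma_*$, we have $|S_t|\le2\eps M$. Choose $\omega_t$ in a fixed $\eps$-net of the unit circle with $\big|\omega_t\kappa_t-|\kappa_t|\big|\le\eps$. We call $(\mathcal G,\mathcal B,\mathbf c,(S_t,\omega_t)_{t\in\mathcal G})$ the \emph{label}. There are at most $\sigma^{-4N}e^{\eps'MT}$ labels.

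\emph{Step 3: a constraint on each answer.} For $t\in\mathcal G$, let $\upsilon_k$ be the phase of $\hat w_{t,k}$, taken to be $1$ if this entry vanishes. With $I_t=\{1,\dots,m\}\setminus S_t$, define
\[
\cL_tf=\big(\re(\bar\upsilon_kf_k)\big)_{k\in I_t},\qquad\mathcal U_t=\cL_t(V_t')+\R\,b|_{I_t},\qquad Y_t=\dist^2\big(\cL_t(\omega_tf_t),\mathcal U_t\big).
\]
Both $\cL_t$ and $\mathcal U_t$ are determined by the label, $b$ and $R_t$.

For $k\in I_t$ we have $|w_k-b_k\upsilon_k|\le2|w_k-\hat w_{t,k}|\le2\eps b_k$. Since $|w_k|=b_k$,
\[
|(\cL_tw)_k-b_k|=\frac{|w_k-b_k\upsilon_k|^2}{2b_k}\le2\eps|w_k-\hat w_{t,k}| .
\]
As $\sigma_t'v_t=w$ modulo $V_t'$, this gives $\dist(\cL_tv_t,\mathcal U_t)\le6\eps$. Regularity gives $\|\cL_t(\omega_te_t)\|\le\sqrt{q+\eps}+2\eps$. By \eqref{eq:step},
\begin{equation}\label{eq:c2}
s_t\ge p-\eps,\qquad Y_t\le\frac{pq}{s_t}+C\eps\qquad(t\in\mathcal G).
\end{equation}
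For a fixed label and fixed $b$, conditions \eqref{eq:c1} and \eqref{eq:c2} involve only the record. Let $\mathcal E$ be the set of records that satisfy them.

\emph{Step 4: the reference probability of $\mathcal E$.} The number $Y_t$ is the squared norm of the projection of $f_t$ onto a real subspace of $(V_t')^\perp$. Its dimension $d$ lies between $m-2\eps M-4t-3$ and $m$. Under $\QQ_b$, given the past, $Y_t$ is thus $\Bet(d/2,M-2t-1-d/2)$ and independent of $s_t$. By \eqref{eq:beta} and uniform continuity, for $s\in[p-\eps,1)$,
\[
\QQ_b\Big(Y_t\le\frac{pq}s+C\eps\ \Big|\ R_t\Big)\le e^{\eps'M}\Big(\frac ps\Big)^{qM}\Big(\frac{1-pq/s}{1-q}\Big)^{(1-q)M}.
\]
(If the threshold exceeds the mean of $Y_t$, then $s=p+O(\eps)$ and the right side is at least $1$ for suitable $\eps'$.) By Stirling's formula, the density of $s_t$ on the same interval is at most
\[
e^{\eps'M}\Big(\frac sp\Big)^{pM}\Big(\frac{1-s}{1-p}\Big)^{(1-p)M}(1-s)^{-N}.
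\]
Put $\mu=q-p+\beta$. The product of these two bounds and $\rho(s)^{-\mu M}$ is $e^{\eps'M}\Psi(s)^M(1-s)^{-N}$, where
\[
\Psi(s)=e^{(1-q)F(s)}\rho(s)^{-\beta},\qquad F(s)=\log\frac{(1-pq/s)(1-s)}{(1-q)(1-p)} .
\]
In the variable $\tau=\log\frac{1-s}s$, we have
\[
F=\log(1-pq-pqe^\tau)-\log(1+e^{-\tau})+\text{const},
\]
which is concave. At $s=q$ it vanishes and has derivative $q(1-\bar\gamma)$ in $\tau$. The tangent line gives $F(s)\le q(1-\bar\gamma)\log(\rho(s)/\bar\gamma)$, that is,
\begin{equation}\label{eq:key}
\Psi(s)\le\bar\gamma^{-\beta}.
\end{equation}
Also $\Psi(s)\le C(1-s)^{1-q-\beta}$, and $\beta<1-q$. We use this bound for the power $N/(1-q-\beta)$ of $\Psi$, and \eqref{eq:key} for the remaining power. This gives $\Psi^M(1-s)^{-N}\le C^N\bar\gamma^{-\beta M}$.

Thus, for $t\in\mathcal G$, the conditional expectation of $\rho(s_t)^{-\mu M}$ on the event in \eqref{eq:c2} is at most $(e^{\eps'}\bar\gamma^{-\beta})^M$. For $t\in\mathcal B$, the conditional expectation of $(1-s_t)^{-\mu M}$ is at most $C^M$, because $1-p-\mu=1-q-\beta>0$. Raise \eqref{eq:c1} to the power $\mu M$ and apply Markov's inequality. We obtain
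\begin{equation}\label{eq:Q}
\QQ_b(\mathcal E)\le C_1^M\sigma^{2\mu M}\big(e^{\eps'}\bar\gamma^{-\beta}\big)^{MT}.
\end{equation}

\emph{Step 5: change of measure.} Integrate \eqref{eq:law} over $\Omega_\sigma$, one label at a time. There $\sigma_N>\sigma/2$, and $J_N\ge\eps_1^{3N}$ by (b). The point $w$ lies in the ball of radius $2\sigma$ about $\hat w$, so Lemma~\ref{lem:vol} bounds the integral over $w$. The integral over records is bounded by \eqref{eq:Q}. The vector $b$ ranges over a set of volume at most $(C/m)^{m/2}$.

The dimensional factors combine to $M!\,m^{-m/2}D_N^{-D_N/2}\le C^MM^N$, and $M^N\eps_1^{-3N}\le e^{\eps MT}$ for large $n$. Including the number of labels, the total exponent of $\sigma$ is
\[
-4N-2(M-n)+(2M-m-2N)+2\mu M=2\beta M-6N .
\]
We may assume $6N\le\eps M$. Therefore
\[
\PP(\Omega_\sigma)\le C_1^M\sigma^{(2\beta-\eps)M}\big(e^{\eps'}\bar\gamma^{-\beta}\big)^{MT}.
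\]
Since $\nu^2<\gamma_K$, we can take $\eps<\beta$ so small that $\nu^{2\beta-\eps}e^{\eps'}\bar\gamma^{-\beta}\le1$ for large $n$. Summing over $\sigma=2^{-j}c\nu^T$, $j\ge0$, gives
\[
\PP(\Omega\cap\{\sigma_N\le c\nu^T\})\le2(C_1c^\beta)^M .
\]
For small $c$ this is at most $\frac12e^{-\Lambda'n}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:local} and \ref{thm:global}}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume $\nu<1$. Proposition~\ref{pro:block} holds for all admissible pairs at once, so it applies to consecutive blocks of iterations. Hence $E_t\le C\nu^tE_0$ for all $t$ whenever $E_0\le r_\nu$.

To make the radius independent of $\nu$, let $\nu_0=(1+\sqrt\gamma)/2$ and start from $E_0=\dist(z_0,x)\le r_{\nu_0}$. After a number of iterations depending only on $\delta$ and $\nu$, we have $E_t\le\min\{r_\nu,E_0\}$. From then on the factor $\nu$ applies. Undoing the normalization gives the theorem with $r=r_{\nu_0}/10$.
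\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
For large $\delta$, use the last statement of Proposition~\ref{pro:block} in place of the one for $\nu_0$. Then $r$ is an absolute constant. We have the standard inequalities
\[
\tfrac12\|x\|\dist(z,x)\le\|zz^*-X\|_F\le(\|z\|+\|x\|)\dist(z,x).
\]
By the first, Theorem~\ref{thm:init} with $\eps_0=r/2$ places $z_0$ in the required ball once $\delta\ge\delta_0$. The second turns Theorem~\ref{thm:local} into the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We have $\gamma_1=1/(\delta-1)$, and $\gamma_K\to2/\delta$ as $K\to\infty$. Take $K=1$ if the algorithm is given $A^*A$. Otherwise take $K$ so large that $\nu^2<\gamma_K$.

Extend $A$ by independent rows to an $M\times n$ Gaussian matrix $\tilde A$. Write $\tilde A=Q\Gamma$ with $\Gamma=(\tilde A^*\tilde A)^{1/2}$. Then $Q$ is a Haar isometry independent of $\Gamma$. We give $\Gamma$ to the algorithm; for $K=1$ this supplies $A^*A$. A product with $A$ or $A^*$ is now obtained from one product with $Q$ or $Q^*$, respectively. Put $x'=\Gamma x/(4\sqrt M)$ and $w=Qx'$. Knowing $y$ is the same as knowing $(|w_k|)_{k\le m}$.

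\emph{Changing the prior.} With high probability, the singular values of $\Gamma/\sqrt M$ lie in $[\frac15,2]$ and $\frac12\le\|x\|\le2$. Condition on such a $\Gamma$. The density of $x'$ is at most $(400n/\pi)^n$, and the bound on $\|x\|$ implies $\frac1{40}\le\|x'\|\le1$. On this shell the density is at most $C_2^n$ times
\begin{equation}\label{eq:prior}
\frac Mn\,\frac{n!}{\pi^n}\,\|x'\|^{2(M-n)},\qquad\|x'\|\le1,
\end{equation}
where $C_2$ depends only on $\delta$ and $K$. Suppose that $x'$ has the probability density \eqref{eq:prior}. Then $w$ and $\Pi=QQ^*$ have the law of Section~\ref{sec43}. Given both, $Q$ is a uniform isometry onto the range of $\Pi$.

\emph{Simulating the products.} Fix the advice string, and add a last product $Q\Gamma\hat z$. We simulate all products by sampling $Q$ gradually. First request $\Pi\mathbf g$ for $T+1$ independent Gaussian vectors $\mathbf g$. Suppose that $Q$ has been defined on a subspace $U$.
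\begin{itemize}
\item To answer $Qv$, map the direction of the component of $v$ in $U^\perp$ to the next unused vector $\Pi\mathbf g$, orthonormalized against $QU$.
\item To answer $Q^*u$, request $\Pi u$. Give the direction of its component orthogonal to $QU$ a uniformly random unit preimage in $U^\perp$.
\end{itemize}
By unitary invariance, the answers have the correct joint law with $(w,\Pi)$. The simulation uses at most $T$ further products with $\Pi$, and $Q\Gamma\hat z$ lies in the span of the answers. Since $\|\Gamma\|\le2\sqrt M$, the distance from $w$ to that span is at most $\dist(\hat z,x)$.

Apply Proposition~\ref{pro:proj} with $T+1$ in place of $T$, and decrease $c$. Under \eqref{eq:prior}, the event $\dist(\hat z,x)\le c\nu^T$ has probability at most $e^{-\Lambda'n}$. Return to the true prior and sum over the advice strings. The probability is then at most
\[
2^{\Lambda n}C_2^ne^{-\Lambda'n}+Ce^{-cn}.
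\]
Choosing $\Lambda'$ large proves the theorem.
\end{proof}

\section{Conclusions}\label{sec6}
For complex Gaussian phase retrieval at any ratio $\delta>2$, the optimal contraction factor is $1/\sqrt{\delta-1}$ when the Gram matrix is available and $\sqrt{2/\delta}$ when it is not. One Riemannian heavy-ball method attains both, with a different metric in each case.

The results have three limits. First, the upper bounds are for Algorithm 1; for TWRGD itself we prove only the lower bound. Second, for $2<\delta<\delta_0$ the guarantee is local, and we have not estimated $\delta_0$. Third, optimality is measured in matrix--vector products. It is not a bound on arithmetic cost, and it does not limit the progress of row-action methods such as Kaczmarz \cite{TV} in one pass over the data. Extensions to coded diffraction patterns and to higher rank remain to be studied.

\end{document}
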